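\documentclass[journal,10pt]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{microtype}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Linfty}{\mathcal{L}_{\infty}}
\newcommand{\Lone}{\mathcal{L}_{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\sat}{\operatorname{sat}}

\title{Prescribed Nominal-Transient Recovery from Unknown Initial States for a Class of Minimum-Phase SISO Systems of Known Relative Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
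Disturbance observers (DOBs) are known to recover the nominal transient when bounds on the initial state and the uncertainty are given. We construct a switched funnel DOB of fixed dimension that needs no such bounds. Using the noise-free output alone, it keeps the output for all time within a prescribed distance of the nominal response issued from the true, unmeasured initial output derivatives. Its input stays bounded as this distance tends to zero. The result covers every initial state and bounded disturbance for single-input single-output minimum-phase plants of known relative degree and unknown gain sign that satisfy a growth condition in the output derivatives. Linear plants always satisfy this condition. Arbitrary growth is allowed when an envelope for drift, disturbance, and gain is known. One filter has coefficients that are unbounded at the initial instant. From relative degree two on, we prove that such initial sensitivity is unavoidable and determine its exact order.
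\end{abstract}

\section{Introduction}
A disturbance observer (DOB) is placed inside an existing loop so that an uncertain plant responds as its nominal model would. The transient is the demanding part of this task. The nominal response depends on the initial state, of which only the output is measured, and a fast filter mistakes the rest for an impulsive disturbance. Back and Shim \cite{back2008} and Freidovich and Khalil \cite{freidovich2008} recovered the transient by saturation. Their results are semiglobal: the saturation level and the bandwidth depend on bounds for the initial state, the disturbance, and the plant.

Funnel control \cite{ilchmann2002} requires no such bounds. It is available without output derivatives at every relative degree \cite{ilchmann2007,lanza2022,schaa2026}, and a switching controller with a related guarantee is given in \cite{miller1991}. Kim and Berger \cite{kim2026} brought funnel control into DOB design through a stable-factor residual. Their all-time recovery bound concerns linear plants at rest, with a gain-mismatch condition from relative degree three. Their open funnels admit other residual states, but then this bound is lost. The underlying obstacle is that a funnel controller must be given the error it confines. In transient recovery, the center of the funnel is unknown.

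We solve this problem for plants of known relative degree $r$ with noise-free output. Theorem~\ref{thm:main} gives one observer that achieves prescribed recovery, without peaking, from every initial state of every minimum-phase plant satisfying a growth condition. The size and sign of the gain are unknown, and the plants of \cite{kim2026} are included. Theorem~\ref{thm:growth} replaces the growth condition by a known envelope. It covers $\ddot y=\dot y^3+u$, which no continuous dynamic output feedback stabilizes globally \cite{mazenc1994}. Both theorems use a filter that is singular at $t=0$. Theorem~\ref{thm:limit} shows why: prescribed recovery is compatible with tolerating measurements of size $t^{r-1}$ near $t=0$, and of no larger order. For a constant tolerance, it determines the optimal order of the recovery error.

Several ingredients are borrowed. The residual is that of \cite{kim2026}. Our derivative estimate is an expanding-memory polynomial fit \cite{morrison1969}, related to algebraic differentiation \cite{mboup2009}, and its exact correction resembles Marchaud's representation of a derivative \cite{marchaud1927}. Reconstruction right after the initial time also appears in output integral sliding modes \cite{bejarano2007}, for known linear plants under known bounds. We further use a predetermined switching sequence \cite{miller1991}, saturated feedback of an estimated sliding variable \cite{oh1997}, and transients planned from the current output derivatives \cite{levant2007}.

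\emph{Notation:} Write $\partial:=\dd/\dd t$, $L:=(\partial+1)^r$, $\mathcal N:=\ker L$, and $\J\phi:=\col(\phi,\dot\phi,\ldots,\phi^{(r-1)})$. Entries of $x\in\R^r$ are indexed from zero. For $\omega\geq1$, set
\[
 \abs{x}_\omega:=\max_{0\leq i<r}\Bigl|\sum_{j=0}^{i}\binom ij\omega^{-j}x_j\Bigr|.
\]
Thus $\abs{\J\phi}_\omega=\max_{i<r}\abs{(1+\partial/\omega)^i\phi}$. This norm is within a factor $2^{r-1}$ of $\max_j\omega^{-j}\abs{x_j}$. The space $W^{r,\infty}$ consists of functions with essentially bounded weak derivatives up to order $r$. Transfer functions act from zero initial states, and $\norm{H}_{\Lone}$ is the induced $\Linfty$ gain of a stable proper $H$. The function $\sat$ is the projection onto $[-1,1]$. Constants $c_r$ depend only on $r$, and constants $c_n$ only on the nominal loop. Their values may change between occurrences.

\section{Problem Formulation and DOB Residual}
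Consider the single-input single-output (SISO) plant
\begin{equation}
\begin{aligned}
 y^{(r)}&=f(t,x,z)+g(t,x,z)(u+d),\qquad x:=\J y,\\
 \dot z&=f_0(t,y,z),
\end{aligned}
\label{eq:plant}
\end{equation}
with $d\in\Linfty$. Only $y$ is measured and only $r\geq1$ is known. The initial state $(x(0),z(0))$ is arbitrary.

\begin{assumption}\label{ass:plant}
The functions $f,g,f_0$ are measurable in $t$ and locally Lipschitz in the state, uniformly in $t$. The functions $f,g,1/g,f_0$ are bounded on bounded sets of states, uniformly in $t$, and $g$ has constant sign. The plant is minimum phase: for every $\rho>0$ there is $\bar z>0$ such that $\norm{z(0)}\leq\rho$ and $\abs y\leq\rho$ on an interval $[0,T)$ imply $\norm z\leq\bar z$ on $[0,T)$.
\end{assumption}

\begin{assumption}\label{ass:growth}
For all $\rho,\alpha>0$ there is $c>0$ such that
\[
 \abs{f}\leq c+\alpha\sum_{j=1}^{r-1}\abs{x_j}^{r/j},\qquad
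 c^{-1}\leq\abs{g}\leq c
\]
whenever $\abs y\leq\rho$ and $\norm z\leq\rho$.
\end{assumption}

Every minimum-phase linear plant of relative degree $r$ has a normal form \eqref{eq:plant} satisfying both assumptions. The input is
\begin{equation}
 u=u_c+v,\qquad u_c=C(w-y),
 \label{eq:input}
\end{equation}
where $w\in\Linfty$ is the reference, $C$ is the given controller, and $\hat d:=-v$ is the disturbance estimate.

\begin{assumption}\label{ass:nominal}
The nominal model $P_n=B_n/A_n$ has relative degree $r$, with $A_n,B_n$ coprime, $A_n$ monic, and $B_n$ Hurwitz with leading coefficient $\gamma_n$. The controller $C$ is proper, minimally realized, and internally stabilizes $P_n$.
\end{assumption}

Polynomial division gives $\gamma_n/P_n=s^r+\sum_{j<r}a_js^j+R(s)$ with $R$ stable and strictly proper. The nominal plant is therefore
\begin{equation}
 y^{(r)}=-a^\top\J y-Ry+\gamma_nu.
 \label{eq:nominal}
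\end{equation}
For $\xi\in\R^r$, let $(y_N^\xi,u_N^\xi)$ solve \eqref{eq:nominal} with $u=C(w-y)$ and $\J y(0)=\xi$. By Assumption~\ref{ass:nominal}, $\J y_N^\xi$ and $u_N^\xi$ are bounded by $c_n(\norm\xi+\norm w_\infty)$. The \emph{nominal transient} is
\[
 y_N:=y_N^{x(0)}.
\]
Its zero dynamics start at rest; the effect of $z(0)$ is counted as a disturbance. We seek to make $\norm{y-y_N}_\infty$ smaller than a number fixed in advance.

Define the residual and the recovery map by
\begin{equation}
\begin{gathered}
 e_F:=M_ny-N_nu_c,\qquad H_y:=(M_n+N_nC)^{-1},\\
 N_n:=\frac{\gamma_n}{(s+1)^r},\qquad M_n:=\frac{N_n}{P_n}.
\end{gathered}
\label{eq:residual}
\end{equation}
The transfers $M_n,N_n,H_y,CH_y$ are stable and proper, and $M_n(\infty)=H_y(\infty)=1$.

\begin{lemma}[Residual channel]\label{lem:channel}
Let Assumption~\ref{ass:nominal} hold and let $y\in W^{r,\infty}[0,T]$. Then
\begin{equation}
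\begin{aligned}
 Le_F&=y^{(r)}+a^\top\J y+Ry-\gamma_nu_c,\\
 \J e_F(0)&=\Xi\,\J y(0),
\end{aligned}
\label{eq:Le}
\end{equation}
with a known invertible matrix $\Xi$. For every $p_0\in\mathcal N$ and $\xi:=\Xi^{-1}\J p_0(0)$,
\begin{equation}
\begin{aligned}
 y-y_N^\xi&=H_y(e_F-p_0),\\
 u_c-u_N^\xi&=-CH_y(e_F-p_0),
\end{aligned}
\label{eq:recovery}
\end{equation}
and, for every $\omega\geq1$,
\begin{equation}
 \sup_{[0,T]}\abs{\J(y-y_N^\xi)}_\omega\leq c_n\sup_{[0,T]}\abs{\J(e_F-p_0)}_\omega.
 \label{eq:jetrecovery}
\end{equation}
\end{lemma}

\begin{proof}
Let $\zeta:=(s+1)^{-r}y$, so that $L\zeta=y$. Then
\[
 e_F=\Bigl(\partial^r+\sum_{j<r}a_j\partial^j\Bigr)\zeta+(s+1)^{-r}(Ry-\gamma_nu_c),
\]
and applying $L$ gives the first identity. If $H(\infty)=1$ and $h$ is the impulse response of $H-1$, then
\begin{equation}
 (H\phi)^{(j)}=\phi^{(j)}+\sum_{i<j}h^{(j-1-i)}(0)\phi^{(i)}+h^{(j)}*\phi.
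 \label{eq:derivative}
\end{equation}
Take $H=M_n$ and $t=0$. Since $\J(N_nu_c)(0)=0$, this gives the second identity with a unit lower triangular $\Xi$.

By \eqref{eq:nominal} and \eqref{eq:Le}, the residual of $(y_N^\xi,u_N^\xi)$ lies in $\mathcal N$ and has initial derivatives $\Xi\xi$. It therefore equals $p_0$. Subtraction gives $e_F-p_0=(M_n+N_nC)(y-y_N^\xi)$, which proves \eqref{eq:recovery}. Finally, \eqref{eq:derivative} with $H=H_y$ gives \eqref{eq:jetrecovery}, because all derivatives of $h$ are integrable.
\end{proof}

Along solutions of \eqref{eq:plant}--\eqref{eq:input}, equation \eqref{eq:Le} becomes
\begin{equation}
\begin{aligned}
 Le_F&=g\,(v+\bar d),\\
 \bar d&:=d+u_c+\frac{f+a^\top x+Ry-\gamma_nu_c}{g}.
\end{aligned}
\label{eq:channel}
\end{equation}
We call $\bar d$ the equivalent disturbance. By \eqref{eq:recovery}, the funnel for $e_F$ should be centered at the element of $\mathcal N$ that has the same initial derivatives as $e_F$.

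\section{Reconstruction of the Funnel Center}
We first record an inequality of Landau--Kolmogorov type.

\begin{lemma}[Interpolation]\label{lem:interp}
Let $\phi\in W^{r,\infty}[t_0,T]$ satisfy $\abs\phi\leq\eta$ and $\abs{L\phi}\leq m$, and let $\omega\geq1$. Then, on $[t_0,T]$,
\[
 \abs{\J\phi}_\omega\leq c_r\bigl(\eta+m\omega^{-r}+\abs{\J\phi(t_0)}_\omega\bigr).
\]
The last term may be omitted if $T-t_0\geq1/\omega$.
\end{lemma}

\begin{proof}
If $T-t_0\geq1/\omega$, place the given time in a subinterval $[t',t'+1/\omega]$. Otherwise take $t'=t_0$. Set $\tilde\phi(\nu):=\ee^{\nu/\omega}\phi(t'+\nu/\omega)$ for the corresponding $\nu\in[0,1]$. Then
\[
 \tilde\phi^{(j)}=\ee^{\nu/\omega}\omega^{-j}(\partial+1)^j\phi.
\]
Hence $\norm{\J\tilde\phi}$ and $\abs{\J\phi}_\omega$ agree within a factor $c_r$. Moreover, $\tilde\phi$ and its first $r-1$ derivatives differ by at most $c_rm\omega^{-r}$ from those of its Taylor polynomial of degree $r-1$ at zero. The coefficients of this polynomial are at most $c_r\abs{\J\phi(t')}_\omega$. In the first case they are also at most $c_r(\eta+m\omega^{-r})$, by equivalence of norms for polynomials of bounded degree on $[0,1]$.
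\end{proof}

Given a signal $\phi$ and a starting time $t_0$, put
\[
 \bar\phi(\nu):=\ee^{\nu}\phi(t_0+\nu)-\phi(t_0),\quad
 b(\nu):=\col(\nu,\ldots,\nu^{r-1}).
\]
For a window length $\ell\in(0,1]$, let $G(\ell):=\int_0^\ell bb^\top\dd\nu$ and define
\begin{equation}
\begin{aligned}
 \theta(\ell)&:=G(\ell)^{-1}\int_0^\ell b(\nu)\bar\phi(\nu)\,\dd\nu,\\
 \iota(\ell)&:=\bar\phi(\ell)-b(\ell)^\top\theta(\ell),\\
 \pi_\ell(t_0+\nu)&:=\ee^{-\nu}\bigl(\phi(t_0)+b(\nu)^\top\theta(\ell)\bigr).
\end{aligned}
\label{eq:fit}
\end{equation}
Thus $\pi_\ell\in\mathcal N$ is a least-squares fit of $\phi$, and $\iota$ is its innovation. With $\kappa:=G(1)^{-1}b(1)$, define the corrected coefficients
\begin{equation}
 \theta_j^*:=\theta_j(\ell)-\kappa_j\int_0^\ell\frac{\iota(\nu)}{\nu^{j+1}}\,\dd\nu,
 \quad j=1,\ldots,r-1.
 \label{eq:exact}
\end{equation}
Let $\pi_*\in\mathcal N$ be obtained by using $\theta^*$ in the last line of \eqref{eq:fit}. These formulas require $2(r-1)$ integrators started at zero. For $r=1$, the vectors $b$ and $\theta$ are empty.

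\begin{lemma}[Exact reconstruction]\label{lem:fit}
Let $\phi\in W^{r,\infty}[t_0,t_0+\ell]$ and $\abs{L\phi}\leq m$. The following hold on this interval.
\begin{enumerate}
\item[(a)] $\abs{(\phi-\pi_\ell)^{(j)}}\leq c_rm\ell^{r-j}$ for $0\leq j<r$, and $\abs\iota\leq c_r\max\abs{\bar\phi}$.
\item[(b)] The integrands in \eqref{eq:exact} are bounded, $\theta^*$ is independent of $\ell$, and $\J\pi_*(t_0)=\J\phi(t_0)$.
\item[(c)] If $\abs\iota\leq\eta$ on $(0,\ell]$, then $\abs{\phi-\pi_\ell}\leq c_r\eta$ and, for every $\omega\geq1$,
\[
 \abs{\J(\phi-\pi_\ell)}_\omega\leq c_r(\eta+m\omega^{-r}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
With $\Delta:=\operatorname{diag}(\ell,\ldots,\ell^{r-1})$, we have $G(\ell)=\ell\Delta G(1)\Delta$. Consequently,
\begin{equation}
 \abs{\theta_j(\ell)}\leq c_r\ell^{-j}\max_{[0,\ell]}\abs{\bar\phi},
 \label{eq:scaling}
\end{equation}
which bounds $\iota$ as claimed. Let $b^\top\theta^0$ be the Taylor polynomial of $\bar\phi$ at zero. Since $\bar\phi^{(r)}=\ee^\nu L\phi$, the $j$th derivative of the remainder is at most $c_rm\nu^{r-j}$. The fit is linear and reproduces $b^\top\theta^0$. Applying \eqref{eq:scaling} to the remainder therefore gives
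\begin{equation}
 \abs{\theta_j(\ell)-\theta_j^0}\leq c_rm\ell^{r-j},\qquad
 \abs{\iota(\ell)}\leq c_rm\ell^r.
 \label{eq:taylor}
\end{equation}
The product rule now proves (a).

Differentiating $G\theta=\int_0^\ell b\bar\phi\,\dd\nu$ gives $G\theta'=b\iota$, that is,
\begin{equation}
 \theta_j'(\ell)=\kappa_j\ell^{-j-1}\iota(\ell).
 \label{eq:rls}
\end{equation}
By \eqref{eq:taylor}, the right-hand side is bounded and $\theta(\ell)\to\theta^0$ as $\ell\downarrow0$. Integration gives $\theta^*=\theta^0$, which proves (b).

For (c), equation \eqref{eq:rls} gives $\abs{\theta_j(\ell)-\theta_j(\nu)}\leq\abs{\kappa_j}\eta\nu^{-j}$ for $0<\nu\leq\ell$. Hence
\[
 \abs{\bar\phi(\nu)-b(\nu)^\top\theta(\ell)}\leq\abs{\iota(\nu)}+\sum_j\abs{\kappa_j}\eta\leq c_r\eta.
\]
The second bound follows from Lemma~\ref{lem:interp} if $\ell\geq1/\omega$, and from (a) otherwise.
\end{proof}

Part (b) uses no value of $m$. The funnel center is thus available without error at every $t>0$, whatever the plant and the disturbance.

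\section{Switched Funnel DOB}
Choose $\delta\in(0,1]$ and $\epsilon\in(0,\epsilon_r]$, where $\epsilon_r\leq1/2$ depends only on $r$ and is fixed in Proposition~\ref{prop:inner}. For $k\geq0$, set
\[
\begin{aligned}
 \mu_k&:=\epsilon2^{-k},& U_k&:=\delta(1+\epsilon)^k,\\
 \eta_k&:=\delta\mu_k^{3r-1},& \tau_k&:=\mu_k\eta_k/U_k.
\end{aligned}
\]
Note that $\mu_kU_k\leq\delta$ and $\tau_k\leq\mu_k$.

The observer first fixes a center $p_0\in\mathcal N$ by fitting $\phi=e_F$ from $t_0=0$. We consider two starts.
\begin{itemize}
\item \emph{Exact start.} Set $t_1:=0$ and $p_0:=\pi_*$.
\item \emph{Dead-band start}, with $\eta\in(0,\eta_0]$. Apply $v=0$ until the first time $t_1$ at which $\abs{\iota(t_1)}=\eta$ or $t_1=1$. Set $p_0:=\pi_{t_1}$.
\end{itemize}
It then regulates
\[
 e:=e_F-p_0-p,
\]
where $p$ is a small planned deviation from the center. Initially $p=0$ and $\omega_0=1$. Stage $k\geq1$ begins at $t_k$ and has three steps.
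\begin{enumerate}
\item \emph{Observation.} Apply $v=0$ and fit $\phi=e$ from $t_0=t_k$. Stop at the first time $t_k'=t_k+\ell$ at which $\ell=\tau_k$ or $\abs{\bar\phi(\ell)}=\eta_k$.
\item \emph{Reset.} Let $\hat x_k$ be $\J\pi_\ell(t_k')$ with its zeroth entry replaced by the current value of $e$. Add $\hat x_k$ to $\J p$, so that $e(t_k')=0$ afterwards. Let $\omega_k$ be the least $\omega\geq\omega_{k-1}$ with $\abs{\hat x_k}_\omega\leq\delta\mu_k$. Until the next reset, let $(\partial+\omega_k)^rp=0$.
\item \emph{Compensation.} With the filter at rest at $t_k'$, apply
\begin{equation}
\begin{aligned}
 \hat\sigma&:=\Bigl(\frac{s+1}{\tau_ks+1}\Bigr)^{r-1}e,\\
 v&:=(-1)^kU_k\sat(4\hat\sigma/\eta_k).
\end{aligned}
\label{eq:law}
\end{equation}
Stop at the first time $t_{k+1}$ at which $\abs e=\eta_k$, if there is one.
\end{enumerate}
All stages reuse the same states, so the dimension of the observer is fixed. The singular integral \eqref{eq:exact} is used only by the exact start and only on $(0,t_1']$, where $v=0$.

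Between switching times, the feedback loop is a Carath\'eodory equation that is locally Lipschitz in the state. Every observation and compensation step has positive length, since its monitored quantity starts at zero. Concatenation gives a unique maximal solution on an interval $[0,T_{\max})$. If $T_{\max}<\infty$, then the state is unbounded or infinitely many stages occur.

\begin{proposition}[Confinement and amplitude bound]\label{prop:inner}
There is $\epsilon_r\in(0,1/2]$ with the following property. Let Assumptions~\ref{ass:plant} and \ref{ass:nominal} hold, and consider the solution on $[0,T]$ with $t_1\leq T<T_{\max}$, for either start. Every reset is well defined, and
\begin{equation}
 \abs{e_F-p_0}<\delta\quad\text{on }[0,T].
 \label{eq:tube}
\end{equation}
If $\abs{\bar d}\leq D$ and $0<\underline g\leq\abs g\leq\bar g$ a.e.\ on $[0,T]$, then every stage begun in $[0,T]$ satisfies
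\begin{equation}
 \abs v\leq U_k\leq\Bigl(1+c_r\epsilon\frac{\bar g}{\underline g}\Bigr)D
 +c_r(1+\bar g)\Bigl(1+\frac1{\underline g}\Bigr)\delta.
 \label{eq:peak}
\end{equation}
\end{proposition}

\begin{proof}
We reduce $\epsilon_r$ finitely many times below. Set $t_0':=0$, and let $I_k$ be the part of $[0,T]$ between $t_k'$ and the next reset.

\emph{Step 1: Confinement.} During the $k$th compensation step, $\abs e\leq\eta_k$. For $k=0$, we have $\abs e\leq c_r\eta_0$ on $[0,t_1]$ by Lemma~\ref{lem:fit}. The following observation step increases the bound by at most $\eta_{k+1}$. Thus
\begin{equation}
 \abs e\leq c_r\eta_k,\qquad\abs v\leq U_k\qquad\text{on }I_k.
 \label{eq:ebound}
\end{equation}
As $\omega\to\infty$, $\abs{\hat x_{k+1}}_\omega$ tends to the modulus of the zeroth entry. This is at most $c_r\delta\mu_k^2<\delta\mu_{k+1}$ for small $\epsilon_r$, so $\omega_{k+1}$ exists.

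The norm $\abs{\cdot}_\omega$ is nonincreasing in $\omega$. Indeed, for $\lambda:=\omega/\omega'\leq1$,
\[
 1+\partial/\omega'=(1-\lambda)+\lambda(1+\partial/\omega),
\]
so each power of the left side is a convex combination of powers of $1+\partial/\omega$. The norm is also nonincreasing along solutions of $(\partial+\omega)^rp=0$. To see this, note that $q_i:=(1+\partial/\omega)^ip$ satisfies $\dot q_i=\omega(q_{i+1}-q_i)$ and $q_r=0$. Hence, on $I_k$,
\begin{equation}
 \abs{\J p}_{\omega_k}\leq\sum_{i=1}^k\delta\mu_i\leq\epsilon\delta.
 \label{eq:pbound}
\end{equation}
For small $\epsilon_r$, \eqref{eq:ebound} and \eqref{eq:pbound} give \eqref{eq:tube}.

\emph{Step 2: Input needed for the planned deviation.} By \eqref{eq:pbound} and the equation for $p$, there is $c_0$, depending only on $r$, such that $\abs{Lp}\leq S_k:=c_0\epsilon\delta\omega_k^r$ on $I_k$. By \eqref{eq:channel},
\[
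 \abs{Le}\leq m_k:=\bar g(U_k+D)+S_k\quad\text{on }I_k.
\]
The sequence $m_k$ is nondecreasing. Just after a reset, $\J e$ consists of the derivatives of the fit error, with zeroth entry zero. Lemma~\ref{lem:fit}(a),(c) gives, for every $\omega\geq1$,
\[
 \abs{\J e(t_k')}_\omega\leq c_r(\eta_k+m_{k-1}\omega^{-r}).
\]
For $k=0$, this holds with $m_{-1}:=m_0$ by Lemma~\ref{lem:fit}(b) or (c). The constant does not accumulate over the stages. Lemma~\ref{lem:interp} and \eqref{eq:ebound} now give $\abs{\J e}_\omega\leq c_r(\eta_k+m_k\omega^{-r})$ on $I_k$. The vector $\hat x_{k+1}$ is the difference of the values of $\J e$ before and after the next reset, so it obeys a bound of the same form.

Taking $\omega_*:=(1+m_k/\eta_k)^{1/r}$ shows that the $j$th entry of $\hat x_{k+1}$ is at most $c_r\eta_k\omega_*^j$ in modulus. For $\omega\geq\max\{1,\mu_k^3\omega_*\}$ and small $\epsilon_r$, it follows that
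\[
 \abs{\hat x_{k+1}}_\omega\leq c_r\eta_k\mu_k^{3-3r}=c_r\delta\mu_k^2\leq\delta\mu_{k+1}.
\]
Since $\delta(\mu_k^3\omega_*)^r\leq\delta+\mu_km_k$, minimality of $\omega_{k+1}$ gives
\[
 \delta\omega_{k+1}^r\leq\max\{\delta\omega_k^r,\ \delta+\mu_km_k\}.
\]
Let $W:=2\delta+2\bar g(\delta+D)$ and require $c_0\epsilon_r^2\leq1/2$. If $\delta\omega_k^r\leq W$, then
\[
 \delta+\mu_km_k\leq\delta+\bar g(\delta+D)+c_0\epsilon^2W\leq W.
\]
Induction from $\omega_0=1$ shows that $S_k\leq S:=c_0\epsilon W$ for all $k$.

\emph{Step 3: The last stage.} Define
\[
 V:=D+S/\underline g+c_1(1+\bar g)\delta,
\]
where $c_1\geq1$ depends only on $r$ and is chosen below. Suppose that $U_k\geq V$ and $(-1)^kg<0$. We show that stage $k$ does not end in $[0,T]$. The choice of $V$ gives
\begin{equation}
 m_k\leq m:=2\bar gU_k,\qquad(1+\bar g)\mu_k\leq1/c_1.
 \label{eq:late}
\end{equation}

Move the time origin to $t_k'$ and write $\tau:=\tau_k$. Let $\sigma_j:=(\partial+1)^je$ and $\sigma:=\sigma_{r-1}$. The observation lasted at most $\tau$, so Lemma~\ref{lem:fit}(a) gives $\abs{\sigma_j(0)}\leq c_rm\tau^{r-j}$ for $j<r$. From $\dot\sigma_j=-\sigma_j+\sigma_{j+1}$,
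\[
 \hat\sigma=(\tau s+1)^{1-r}\sigma+\sum_{j=0}^{r-2}\sigma_j(0)h_j,
\]
where $h_j$ is the impulse response of $(s+1)^{r-2-j}/(\tau s+1)^{r-1}$. Expanding the numerator in powers of $\tau s+1$ gives $\abs{h_j}\leq c_r\tau^{j+1-r}$. The sum is therefore at most $c_rm\tau$. The filter $(\tau s+1)^{1-r}$ is an average with mean delay $(r-1)\tau$, so its output differs from $\sigma$ by at most $\abs{\sigma(0)}+(r-1)\tau\sup\abs{\dot\sigma}$. Also $\abs{\dot\sigma}\leq m+\abs\sigma$. As long as $\abs\sigma\leq\eta_k/2$, we conclude that
\[
\begin{aligned}
 \max\Bigl\{\abs{\hat\sigma-\sigma},\max_{j<r}\abs{\sigma_j(0)}\Bigr\}
 &\leq c_r\tau(m+\eta_k)\\
 &\leq c_r(1+\bar g)\mu_k\eta_k.
\end{aligned}
\]
By \eqref{eq:late}, this is at most $\eta_k/8$ for a suitable $c_1$.

Whenever $3\eta_k/8\leq\abs\sigma\leq\eta_k/2$, the law \eqref{eq:law} is thus saturated and $gv=-\abs gU_k\operatorname{sign}\sigma$. Since $\dot\sigma=-\sigma+g(v+\bar d)-Lp$, we then have a.e.
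\[
 \partial\abs\sigma\leq-\abs\sigma-\underline g(U_k-D)+S<0.
\]
Hence $\abs\sigma$ never reaches $\eta_k/2$. Descending induction in $\dot\sigma_j=-\sigma_j+\sigma_{j+1}$ gives $\abs e\leq\eta_k/2$, so the stage does not end.

Since $V>U_0$, the first index of the correct parity with $U_k\geq V$ satisfies $U_k\leq(1+\epsilon)^2V$. Substituting $V$ proves \eqref{eq:peak}.
\end{proof}

\begin{theorem}[Prescribed recovery from every initial state]\label{thm:main}
Let Assumptions~\ref{ass:plant}--\ref{ass:nominal} hold, and let $\delta\in(0,1]$ and $\epsilon\in(0,\epsilon_r]$. For every initial state and all $w,d\in\Linfty$, the solution with the exact start is global and has finitely many stages. The plant, controller, and filter states are bounded, and
\begin{equation}
 \norm{y-y_N}_\infty\leq\delta\norm{H_y}_{\Lone}.
 \label{eq:main}
\end{equation}
There is a constant $c$, depending on the plant, the nominal loop, the initial state, $w$, and $d$, but not on $\delta$ or $\epsilon$, such that
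\begin{equation}
 \norm u_\infty\leq c,\qquad
 \norm{y^{(j)}-y_N^{(j)}}_\infty\leq c\,\delta^{1-j/r},\quad j<r.
 \label{eq:nopeak}
\end{equation}

With the dead-band start, the same statements hold, uniformly in $\eta$, with $y_N$ replaced by a nominal response $y_N^\xi$ for which
\begin{equation}
 \norm{\xi-x(0)}\leq c_n\eta^{1/r}\bigl(\eta+\norm{g\bar d}_\infty\bigr)^{1-1/r}.
 \label{eq:shadow}
\end{equation}
\end{theorem}

\begin{proof}
Below, $c$ is independent of time and of $\delta,\epsilon,\eta$. We first show that $\abs{e_F}\leq c$ on $[0,T_{\max})$. For the exact start, this follows from \eqref{eq:tube} and Lemma~\ref{lem:fit}(b). For the dead-band start, fix $\ell_0\in(0,1]$ such that the solution with $v=0$ exists on $[0,\ell_0]$. By \eqref{eq:taylor}, $\theta$ is bounded on $(0,\ell_0]$. If the start lasts longer, \eqref{eq:rls} and $\abs\iota\leq1$ bound $\theta$ on the rest of it. Thus $e_F$ is bounded during the start, $p_0$ is bounded if it is reached, and \eqref{eq:tube} applies afterwards.

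Identity \eqref{eq:recovery}, with center zero, now bounds $y$ and $u_c$. Assumption~\ref{ass:plant} bounds $z$, and Assumption~\ref{ass:growth} supplies $\underline g$ and $\bar g$. For $T<T_{\max}$, let $D_T$ and $m_T$ be the essential suprema of $\abs{\bar d}$ and $\abs{Le_F}$ on $[0,T]$. Both are finite. Since $v=0$ before $t_1$, \eqref{eq:channel} and \eqref{eq:peak} give
\[
 m_T\leq c(1+D_T).
\]
Apply Lemma~\ref{lem:interp} to $e_F$ with $\omega:=(1+m_T)^{1/r}$, and then use \eqref{eq:jetrecovery} with center zero. This gives $\abs x_\omega\leq c$, so
\[
 \abs{x_j}^{r/j}\leq c(1+D_T),\qquad j=1,\ldots,r-1.
\]
Both $f$ and $a^\top x$ satisfy the growth bound of Assumption~\ref{ass:growth}. Choosing $\alpha$ small in that bound gives $D_T\leq c+D_T/2$. Hence $D_T$, $m_T$, $x$, and $u$ are bounded by $c$.

Since $U_k\to\infty$, \eqref{eq:peak} allows only finitely many stages. The fits run for a finite time, and the remaining filters are stable with bounded inputs. The realization of $C$ is observable and has bounded input and output, so output injection shows that its state is bounded. Therefore $T_{\max}=\infty$.

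Let $\xi:=\Xi^{-1}\J p_0(0)$. For the exact start, Lemma~\ref{lem:fit}(b) gives $\J(e_F-p_0)(0)=0$ and thus $\xi=x(0)$. For the dead-band start, Lemma~\ref{lem:fit}(c) gives
\[
 \abs{\J(e_F-p_0)(0)}_\omega\leq c_r\bigl(\eta+\norm{g\bar d}_\infty\omega^{-r}\bigr).
\]
The choice $\omega^r=1+\norm{g\bar d}_\infty/\eta$ proves \eqref{eq:shadow}. In both cases, \eqref{eq:tube} and \eqref{eq:recovery} prove \eqref{eq:main}. Finally, Lemma~\ref{lem:interp} with $\omega=\delta^{-1/r}$ gives $\abs{\J(e_F-p_0)}_\omega\leq c\delta$, and \eqref{eq:jetrecovery} proves the derivative bounds.
\end{proof}

The right-hand side of \eqref{eq:main} contains design data only. Any funnel condition $\varphi(t)\abs{y(t)-y_N(t)}<1$ with bounded $\varphi$ is met by choosing $\delta\norm{H_y}_{\Lone}\norm\varphi_\infty<1$.

\begin{corollary}[Linear plants]\label{cor:linear}
Let Assumption~\ref{ass:nominal} hold and use the exact start. Let the plant be linear, time invariant, and minimum phase, with relative degree $r$ and high-frequency gain $\gamma\neq0$. Let $v^*$ be the correction that would give $y=y_N$ exactly. Then \eqref{eq:main} holds, and
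\begin{align}
 \norm v_\infty&\leq(1+c_r\epsilon)\norm{v^*}_\infty+c_\epsilon\delta,\label{eq:ideal}\\
 \norm{(s+1)^{-r}(\bar d-\hat d)}_\infty&\leq\delta/\abs\gamma.\label{eq:estimate}
\end{align}
Here $c_\epsilon$ depends only on $\epsilon$, the plant, and the nominal loop.
\end{corollary}

\begin{proof}
By \eqref{eq:channel}, $-v^*$ is $\bar d$ evaluated along $y_N$. Hence $\bar d+v^*$ is a linear combination of $u_c-u_N^{x(0)}$, the entries of $\J(y-y_N)$, and stable filters of $y-y_N$. By \eqref{eq:peak}, $\norm{Le_F}_\infty\leq c(\norm{\bar d}_\infty+\delta)$, where $c$ depends only on the plant and the nominal loop. Lemmas~\ref{lem:channel} and \ref{lem:interp} give, for every $\omega\geq1$,
\[
 \norm{\bar d+v^*}_\infty\leq c\,\omega^{r-1}\delta+c(\norm{\bar d}_\infty+\delta)/\omega.
\]
Taking $\omega=\max\{1,c/\epsilon\}$ yields $(1-\epsilon)\norm{\bar d}_\infty\leq\norm{v^*}_\infty+c_\epsilon\delta$. Now \eqref{eq:peak} with $\underline g=\bar g=\abs\gamma$ proves \eqref{eq:ideal}. Since $\J(e_F-p_0)(0)=0$, equation \eqref{eq:channel} gives $e_F-p_0=\gamma(s+1)^{-r}(\bar d-\hat d)$, which proves \eqref{eq:estimate}.
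\end{proof}

\begin{remark}[Nominal transparency]\label{rem:transparent}
For the plant \eqref{eq:nominal} with input $u+d$, we have $Le_F=\gamma_n(v+d)$. For given $v$ and $d$, a change of $x(0)$ or $w$ changes $e_F$ by an element of $\mathcal N$, which either start absorbs into $p_0$. Thus $v$ depends only on $d$. If $d=0$, then $v=0$ for every $x(0)$.
\end{remark}

The exact start also makes $x(0)$ available for the choice of $\delta$. This removes the growth restriction when the uncertainty has a known envelope.

\begin{theorem}[Arbitrary growth with a known envelope]\label{thm:growth}
Let Assumptions~\ref{ass:plant} and \ref{ass:nominal} hold. Suppose that a number $\bar w\geq\norm w_\infty$ and a nondecreasing function $\beta$ are known such that
\[
 \max\{\abs{f+gd},\ \abs g,\ 1/\abs g\}\leq\beta(\norm x)
\]
for almost all $t$ and all $x,z$. There is a function $\delta_*:\R^r\to(0,1]$, determined by $\beta$, $\bar w$, and the nominal loop, with the following property. For any $\delta_0\in(0,1]$, the observer with the exact start and
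\[
 \delta:=\min\bigl\{\delta_0,\ \delta_*(\Xi^{-1}\J p_0(0))\bigr\}
\]
satisfies the exact-start conclusions of Theorem~\ref{thm:main} for every initial state.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:fit}(b), the argument of $\delta_*$ equals $x(0)$ and is available at every $t>0$. The stopping rule of the first observation step, and all later rules, are therefore causal.

Consider an interval $[0,T]$ on which $\norm{x-\J y_N}\leq1$. There, by \eqref{eq:recovery} and \eqref{eq:tube}, the signals $x$, $Ry$, and $u_c$ are bounded by $\rho:=c_n(1+\bar w+\norm{x(0)})$. We may thus take $\bar g=1/\underline g=\beta(\rho)$ and
\[
 D=\rho+\beta(\rho)\bigl(\beta(\rho)+c_n\rho\bigr)
\]
in Proposition~\ref{prop:inner}. Equations \eqref{eq:channel} and \eqref{eq:peak} give $\abs{Le_F}\leq m(x(0))$ for a known function $m$ that is independent of $T$, $\delta$, and $\epsilon$. Lemma~\ref{lem:interp} with $\omega=\delta^{-1/r}$ and \eqref{eq:jetrecovery} give the derivative bounds in \eqref{eq:nopeak} on $[0,T]$. In particular,
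\[
 \norm{x-\J y_N}\leq c_n\bigl(1+m(x(0))\bigr)\delta^{1/r}.
\]
Choose $\delta_*(x(0))$ so that the right-hand side is at most $1/2$. The left-hand side is continuous and starts at zero, so it never reaches one. All these bounds therefore hold on $[0,T_{\max})$, and Assumption~\ref{ass:plant} bounds $z$. Globality and the remaining claims follow as in Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}[Noise and tuning]
Suppose that $y+n$ is measured, with $n\in W^{r,\infty}[0,\infty)$. If the plant satisfies Assumptions~\ref{ass:plant} and \ref{ass:growth}, so does the plant with output $y+n$. The exact start then gives
\[
 \norm{y-y_N}_\infty\leq\delta\norm{H_y}_{\Lone}+\norm n_\infty+c_n\norm{\J n(0)}.
\]
We claim no recovery bound under rougher noise. The sequences $\eta_k$ and $\tau_k$ decrease quickly; they were chosen for the proof and have not been tuned for implementation.
\end{remark}

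\section{Sensitivity at the Initial Instant}
The exact start can respond strongly to a measurement of arbitrarily small amplitude. We now show that, for $r\geq2$, every solution of the recovery problem must do so.

Let $w=0$, and let the plant be \eqref{eq:nominal} with input $u+d$. A \emph{feedback} $K$ is any causal map from $y$ to $u$, possibly defined only up to an escape time. It may be nonlinear, time varying, hybrid, or infinite dimensional. Let $\mathcal E_K(D)$ be the supremum of $\abs{y(t)-y_N(t)}$ over all $x(0)$, all $\norm d_\infty\leq D$, all closed-loop solutions, and all times in their domains.

Let $\psi$ be continuous on $[0,1]$ and positive on $(0,1]$. We say that $K$ \emph{tolerates} $\psi$, with bound $U<\infty$, if every smooth measurement with $\abs y\leq\psi$ on $[0,1]$ produces an input on $[0,1]$ with $\abs u\leq U$. By continuous dependence, a locally Lipschitz dynamic controller started at an equilibrium for $y=0$ tolerates a positive constant. This includes $Q$-filter DOBs, with or without saturation, and the observer of \cite{kim2026} with zero initial states.

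\begin{theorem}[Exact order of the initial sensitivity]\label{thm:limit}
Let Assumption~\ref{ass:nominal} hold.
\begin{enumerate}
\item[(a)] A feedback that tolerates some positive multiple of $\psi$ and satisfies $\sup_D\mathcal E_K(D)<\infty$ exists if and only if
\begin{equation}
 \liminf_{t\downarrow0}\frac{\psi(t)}{t^{r-1}}<\infty.
 \label{eq:criterion}
\end{equation}
In that case, the observer with the exact start is such a feedback.
\item[(b)] There are $k_1,k_2,k_3>0$, depending only on the nominal loop, with the following properties. If $K$ tolerates a constant $\psi_0>0$ with bound $U$, then, for all $D\geq2U+k_1\psi_0$,
\begin{equation}
 \mathcal E_K(D)\geq k_2\psi_0^{1/r}D^{1-1/r}-\psi_0.
 \label{eq:lower}
\end{equation}
Conversely, for each sufficiently small $\psi_0$, one observer with the dead-band start tolerates $\psi_0$ and satisfies, for all $D\geq0$,
\begin{equation}
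 \mathcal E_K(D)\leq k_3\psi_0^{1/r}(\psi_0+D)^{1-1/r}.
 \label{eq:upper}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
The lower bounds adapt the usual indistinguishability argument for differentiators; see, e.g., \cite{levant2003}. For $A>0$ and $\omega\geq1$, consider
\[
 y(t):=A\,\frac{t^{r-1}}{(r-1)!}\,\ee^{-\omega t},\qquad t\in[0,1].
\]
Suppose that $\abs y$ lies below a profile tolerated by $K$, and let $u:=K(y)$. Define
\[
 d:=\gamma_n^{-1}\bigl(y^{(r)}+a^\top\J y+Ry\bigr)-u
\]
on $[0,1]$, and $d:=0$ afterwards. Then $d$ is bounded and $(y,u)$ is a closed-loop solution on $[0,1]$. Its initial state is $A\xi^0$, where $\xi^0:=\col(0,\ldots,0,1)$. Its nominal transient is therefore $Ay_N^{\xi^0}$. With $k_0:=\max_{[0,1]}\abs{y_N^{\xi^0}}>0$, we obtain
\begin{equation}
 \mathcal E_K(\norm d_\infty)\geq k_0A-\max_{[0,1]}\abs y.
 \label{eq:test}
\end{equation}

(a) Suppose that \eqref{eq:criterion} fails and $K$ tolerates $\lambda\psi$ with $\lambda>0$. For any $A$, we have $\abs y\leq\lambda\psi$ near zero for all $\omega$, and on the rest of $[0,1]$ for large $\omega$. Since $A$ is arbitrary, \eqref{eq:test} shows that $\mathcal E_K$ is unbounded.

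Now suppose that \eqref{eq:criterion} holds, and fix an observer with the exact start. Let $y$ be any smooth measurement with $\abs y\leq\lambda\psi$. Taylor's formula, along a sequence realizing the lower limit, shows that $y^{(j)}(0)=0$ for $j<r-1$ and $y^{(r-1)}(0)=O(\lambda)$. Hence $u_c$, $e_F$, and $p_0$ are $O(\lambda)$ on $[0,1]$, uniformly in $y$. For small $\lambda$, the first observation step lasts exactly $\tau_1$. Then \eqref{eq:scaling} gives $\hat x_1=O(\lambda)$, so $\omega_1=1$ and $e=O(\lambda)$. The first stage does not end in $[0,1]$, and $\abs u\leq U_1+O(\lambda)$. Thus $\lambda\psi$ is tolerated, and \eqref{eq:main} bounds $\mathcal E_K$.

(b) Take $A=\psi_0\omega^{r-1}$ in the test signal. Then $\abs y\leq\psi_0$ and $\norm d_\infty\leq U+k_1\psi_0\omega^r/2$ for a suitable $k_1$. With $\omega^r:=D/(k_1\psi_0)\geq1$, we have $\norm d_\infty\leq D$, and \eqref{eq:test} gives \eqref{eq:lower}.

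For the converse, $\abs y\leq\psi_0$ on $[0,1]$ implies $\abs\iota<c_n\psi_0$ by Lemma~\ref{lem:fit}(a). Use the dead-band start with $\eta$ equal to this bound, $\epsilon:=\epsilon_r$, and $\delta:=\eta\epsilon_r^{1-3r}$. Then $\eta=\eta_0$, and $\delta\leq1$ for small $\psi_0$. Such measurements give $v=0$ on $[0,1]$, so $\psi_0$ is tolerated. For the present plant, $g\bar d=\gamma_nd$. Theorem~\ref{thm:main} and $\norm{y_N^\xi-y_N}_\infty\leq c_n\norm{\xi-x(0)}$ give \eqref{eq:upper}.
\end{proof}

For $r\geq2$, a positive constant violates \eqref{eq:criterion}. Hence no feedback that tolerates a positive constant achieves a prescribed recovery bound for all initial states and bounded disturbances, even when the plant model is known exactly. By Theorem~\ref{thm:main}, such a feedback can still keep the output within a prescribed distance of \emph{some} nominal response.

\section{Analytical Evaluation}
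We evaluate the results in closed form on the example of \cite{kim2026},
\[
 P_n=\frac1{s^2+3s+2},\qquad C=\frac{8(s+1)}{s+10}.
\]
Here $M_n=(s+2)/(s+1)$ and
\[
 H_y=1-\frac{s+18}{s^2+12s+28}.
\]
The fraction has a nonnegative impulse response, so $\norm{H_y}_{\Lone}=23/14$. With $\bar\phi(t)=\ee^te_F(t)-e_F(0)$, the exact start reads
\[
\begin{aligned}
 \theta(t)&=\frac3{t^3}\int_0^t\nu\bar\phi(\nu)\,\dd\nu,\\
 \dot y(0)+2y(0)&=\theta(t)-3\int_0^t\frac{\bar\phi(\nu)-\nu\theta(\nu)}{\nu^2}\,\dd\nu.
\end{aligned}
\]
Consider any plant $\gamma/(s^2-\alpha s+2)$ with $\gamma\neq0$ and $\alpha\in\R$. The same observer gives $\norm{y-y_N}_\infty\leq23\delta/14$ for every initial state and every bounded disturbance.

For comparison, let the plant be $P_n$, with $w=d=0$, $y(0)=0$, and $\dot y(0)=A>0$. Then $y_N$ is $A$ times the impulse response of $P_n/(1+P_nC)$. The conventional DOB with $Q_\tau=(\tau s+1)^{-2}$ and filters at rest produces
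\[
 \hat d_Q(t)=A\tau^{-2}t\,\ee^{-t/\tau},\qquad y=(1-Q_\tau)y_N.
\]
Its estimate peaks at $A/(\ee\tau)$. As $\tau\to0$, its output tends uniformly to zero, so the whole nominal transient is lost. By Remark~\ref{rem:transparent}, the proposed observer gives $v=0$ and $y=y_N$.

Finally, consider $\ddot y=\dot y^3+u$ with $w=0$. Under a bounded input and a large initial velocity, the solution escapes while $y$ hardly moves. This is the obstruction of \cite{mazenc1994} to global stabilization by continuous dynamic output feedback. Theorem~\ref{thm:growth} applies with $\beta(\rho)=1+\rho^3$. Every solution is global and bounded, and its output stays within $23\delta_0/14$ of an exponentially decaying nominal transient. The two statements are consistent because the exact start is singular at $t=0$.

\end{document}
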